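# Adaptive Discretization for Gaussian Process Safety Evaluation Is Instance Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Robot path planning and safe active learning need the probability that a Gaussian process stays positive along a continuous path. In practice, this probability is computed on finitely many points. Zimmer et al. (2020) choose the points greedily, always adding the location most likely to reveal a failure missed so far. We prove that this rule is optimal up to a constant factor on *every single instance*. For any Gaussian process and any path that is safe with probability at least $1/e$, the first $50k$ greedy points approximate the continuous safety probability at least as well as the best possible $k$ points, for every $k$. There is no error term and no dependence on the kernel, the dimension or the accuracy. For general covering problems, no finite number of greedy steps has this property. If $k\ge2$ points lower the safety probability by a factor $e^{-D}$, the worst-case number of greedy steps needed to match them is $\Theta(k\log(2+D)+D)$. The results hold for all log-concave processes, and they carry over to batch Bayesian optimization, vector quantization and polytope approximation.

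## 1 Introduction

Before a robot moves or an engine test bench changes its operating point, the proposed path has to be checked against a safety model. If the model is a Gaussian process (GP), the quantity of interest is the probability that the process is positive along the entire path. This probability is approximated on a finite set of points. The approximation always errs on the optimistic side, and every additional point makes it more expensive. One would therefore like the most accurate set of a given size.

[Zimmer et al., 2020] build the set one point at a time. Their rule adds the location with the largest probability of being unsafe while all earlier locations are safe. In one of their experiments, it needs 3 points to detect an obstacle for which an equidistant grid needs 229. Their convergence rate does not explain this advantage. It concerns the risk at one further location, it relies on the points becoming dense, and it holds for the equidistant grid as well. The basic question is thus left open: could a different choice of points be much better?

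In this paper, we show that it cannot. Up to an absolute factor in the number of points, the greedy rule is at least as accurate as every other design, including one optimized for the given kernel, data and path. This is unexpected, because the rule is a case of greedy set cover, which in general loses a logarithmic factor. The logarithm disappears for a geometric reason: each point cuts a halfspace out of a log-concave distribution.

Section 2 reviews related work, and Section 3 introduces the model. Section 4 states the problem and the algorithm. Section 5 contains the main results, and Section 6 applies them to other greedy methods. Section 7 examines hard instances, and Section 8 concludes. Proofs are in the Appendix.

## 2 Related Work

Our starting point is [Zimmer et al., 2020], which replaced the equidistant grid of [Zimmer et al., 2018] by the rule studied here. [Tebbe et al., 2024] reduce the Monte Carlo cost of evaluating a given discretization. Non-uniform grids have been designed for particular processes, such as Brownian motion [Bisewski et al., 2018]. [De et al., 2024] and [Nadimpalli, 2026] bound the worst-case number of Gaussian variables needed to approximate a Gaussian supremum. Our question is different: we compare one algorithm with the best design on each instance.

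The closest earlier guarantee is the one for submodular maximization [Nemhauser et al., 1978]. After $m$ greedy steps, the gap to the best $k$-set has shrunk by a factor $e^{-m/k}$. It is used for batch acquisition functions by [Wilson et al., 2018] and for clustering by [Hsu and Telgarsky, 2016]. It never closes the gap. For general set systems, the resulting logarithm is unavoidable for the greedy rule [Johnson, 1974], and for any polynomial-time algorithm unless P = NP [Dinur and Steurer, 2014]. Halfspaces alone do not improve the greedy ratio $1-1/e$, already for finite point sets in $\mathbb R^4$ [Badanidiyuru et al., 2012]. Other covering algorithms exploit low dimension [Brönnimann and Goodrich, 1995], whereas a GP is typically infinite-dimensional.

Optimal convergence *rates*, with dimension-dependent constants, are known for greedy quantization [Luschgy and Pagès, 2015, El Nmeir et al., 2020] and for constructive polytope approximation [Gordon et al., 1994]. To our knowledge, a dimension-free constant-factor comparison between the greedy rule and the optimum under log-concavity is new.

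Our proof refines the usual practice of charging greedy steps to the members of an optimal solution [Chvátal, 1979]. It uses the convex bodies of [Ball, 1988] and an estimate in the spirit of [Grünbaum, 1960]. The auxiliary Lemma 3 is a rough log-concave analogue of the inequality of [Šidák, 1967]. We prove it for completeness and claim no novelty for it.

## 3 Safety Cost Functions and Log-Concavity

Let $T$ be any set, for example the parameter interval of a path or the volume swept by a robot. Let $(z_t)_{t\in T}$ be the random safety values, where $z_t>0$ means that $t$ is safe. For finite $A\subset T$, write

$$\xi(A)=P(z_t>0\text{ for all }t\in A),\qquad \xi_\infty=\inf_A\xi(A).$$

If $T$ is a compact metric space and $z$ is continuous, then $P(\min z>0)\le\xi_\infty\le P(\min z\ge0)$. So $\xi_\infty$ is the safety probability of the continuous path whenever $\min z$ has no atom at zero.

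**Assumption 1.** *Every vector $(z_t)_{t\in A}$ with $A$ finite is log-concave, i.e. it has a log-concave density on the affine hull of its support.*

Every GP satisfies Assumption 1, whatever its mean and kernel. So does a GP posterior under a log-concave likelihood, as in probit or logistic classification. We impose Assumption 1 throughout and need no smoothness.

We use the following standard facts [Prékopa, 1973, Borell, 1975]. Log-concave laws are closed under products, affine maps and conditioning on convex sets of positive probability. Integrating out variables of a log-concave function gives a log-concave function. In particular, joint distribution functions and one-dimensional tail functions of log-concave laws are log-concave.

## 4 Adaptive Discretization

### 4.1 Problem Statement

The discretization error of a set $A$ is $\xi(A)-\xi_\infty$. The smallest error achievable with $k$ points is

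$$\mathrm{err}^*_k=\inf_{|A|\le k}\xi(A)-\xi_\infty .$$

We ask how many greedy points are needed to reach this error.

### 4.2 The Algorithm

Start from a finite set $S_0$, such as the two end points of the path. Put

$$S_j=S_0\cup\{t_1,\dots,t_j\},\qquad B_j=\{z_t>0\text{ for all }t\in S_j\},\qquad \xi_j=P(B_j).$$

**Algorithm 1** Adaptive discretization [Zimmer et al., 2020]

1. Set $j=0$.
2. Find $t_{j+1}\in T$ maximizing $P(z_t\le0,\,B_j)$.
3. If the maximum is below $\epsilon$, return $\xi_j$. Otherwise increase $j$ by one and go to Step 2.

Step 2 is solved only approximately in practice, so we allow a tolerance.

**Definition 1.** *A sequence $t_1,t_2,\dots$ is $\delta$-greedy if, for every $j$,*

$$P(z_{t_{j+1}}\le0,\,B_j)\ \ge\ \sup_{t\in T}P(z_t\le0,\,B_j)-\delta\,\xi_j. \tag{1}$$

*It is greedy if this holds with $\delta=0$.*

### 4.3 Computational Requirements

Suppose that $T$ consists of $n$ candidates. At each step, draw $\lceil2\delta^{-2}\log(2nm/\alpha)\rceil$ fresh samples conditional on $B_j$, and choose the candidate that fails most often. By Hoeffding's inequality, the first $m$ steps are $\delta$-greedy with probability at least $1-\alpha$. If $\xi_\infty\ge1/e$, rejection sampling provides these samples with an expected overhead of at most a factor $e$.

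## 5 Theoretical Results

### 5.1 The greedy points match every competing design

**Theorem 1** (Instance optimality)**.** *There is an absolute constant $C$ with the following property. Let $S\subset T$ have $k\ge1$ elements, let $\xi^*=\xi(S_0\cup S)>0$, and put $D=\log(\xi_0/\xi^*)$. Suppose that either*

*(a) $D\le1$ and $m\ge50k$, or*

*(b) $m\ge C\,\big(k\log(2+D)+D\big)$.*

*Then every greedy sequence satisfies $\xi_m\le\xi^*$. More generally, every $\delta$-greedy sequence satisfies*

$$(1-10^4k\delta)\,\xi_m\le\xi^*. \tag{2}$$

If $\xi_\infty\ge1/e$, then $D\le1$ for every $S$. This covers any path that a planner would be willing to execute, and it answers the question of Section 4.1.

**Corollary 1.** *If $\xi_\infty\ge1/e$, every greedy sequence satisfies*

$$\xi_{50k}-\xi_\infty\ \le\ \mathrm{err}^*_k\qquad\text{for all }k\ge1 .$$

Thus any error bound for any design, such as an equidistant grid, passes to the greedy rule with 50 times as many points. No equidistant points have to be mixed in. If some $k$ points determine $\xi_\infty$ exactly, the greedy value is exact after $50k$ steps.

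**Remark 1.** The submodular bound needs about $k\,(D+\log(1/\eta))$ steps to give $\xi_m\le(1+\eta)\xi^*$. Theorem 1 removes the dependence on $\eta$ and replaces $kD$ by $k\log(2+D)+D$, up to a constant factor. The constant 50 has not been optimized and is not a prediction of practical performance.

### 5.2 The termination criterion balances error and cost

The threshold $\epsilon$ in Algorithm 1 refers to a single additional location. It nevertheless gives a guarantee for the whole path, in which $\epsilon$ is the price of one point.

**Corollary 2** (Oracle inequality)**.** *Let $\xi_\infty\ge1/e$, and let Algorithm 1 return after adding $N$ points. Then*

$$(\xi_N-\xi_\infty)+\epsilon N\ \le\ \inf_{k\ge1}\big(\mathrm{err}^*_k+51\,\epsilon k\big).$$

### 5.3 A planar inequality that removes the logarithm

The logarithm in set cover arises when the greedy rule keeps removing a fixed fraction of what is left of a competing set, without ever finishing it. The next lemma limits this behavior. Think of $x>0$ as failure at a competing point and of $y>0$ as failure at the point just chosen.

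**Lemma 1.** *Let $g$ be a positive, integrable, log-concave function on $\mathbb R^2$. Let $Q_{\pm\pm}$ be its integrals over the four quadrants, where the first sign is that of $x$. Put*

$$f(x)=\int_{-\infty}^\infty g(x,y)\,dy,\qquad f_+(x)=\int_0^\infty g(x,y)\,dy .$$

*If $Q_{-+}\ge0.99\,Q_{+-}$ and $f_+(0)\le f(0)/7$, then $f_+(x)\le2.2\,f_+(0)$ for all $x\ge0$.*

The first hypothesis says that the chosen point is essentially as useful as the competing one. The lemma implies that greedy steps cannot remove most of the remaining failure probability of a competing point without also removing a fixed fraction of its density at the safety threshold.

We then show that a competing point contributes substantially to the gap $\xi_j-\xi^*$ only while this density is near one fixed value. The density only decreases, so it passes that value once. Each competing point therefore accounts for a bounded number of steps.

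### 5.4 A matching lower bound

**Theorem 2** (Sharpness)**.** *There is an absolute constant $c>0$ with the following property. For all $k\ge2$ and $D>0$, there are a GP on a finite set $T$ and sets $S_0,S\subset T$ such that $|S|\le k$, the value $\xi^*=\xi(S_0\cup S)$ satisfies $\log(\xi_0/\xi^*)\le D$, and every greedy sequence has*

$$\xi_m>\xi^*\qquad\text{for all }m<c\,\big(k\log(2+D)+D\big).$$

Theorems 1 and 2 determine the worst-case number of steps up to an absolute constant, for all $k\ge2$ and $D>0$.

## 6 Other Greedy Methods

### 6.1 Expected Maxima

Let $F(A)=\mathbb E\max_{t\in A}z_t$. For this objective, no restriction like $D\le1$ is needed.

**Corollary 3.** *Let $S_0\ne\emptyset$, and let each $t_{j+1}$ maximize $F(S_j\cup\{t\})$. Then $F(S_{50k})\ge F(S_0\cup S)$ for every set $S$ of $k$ points.*

In Bayesian optimization, let $S_0$ index the incumbent value. Then a greedy batch of $50k$ points has at least the expected improvement of the jointly optimal batch of $k$ points.

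For quantization, let $V$ be a log-concave vector and put $z_c=2\langle c,V\rangle-\|c\|^2$. Then

$$\mathbb E\min_{c\in A}\|V-c\|^2=\mathbb E\|V\|^2-F(A).$$

Hence $50k+1$ greedy centers have mean squared error at most that of the optimal $k$ centers, in every dimension.

### 6.2 Circumscribed Polytopes

Every convex body $K\subset\mathbb R^n$ lies in a simplex $P_0$ of volume at most $n^n\operatorname{vol}K$. To obtain one, dilate a largest inscribed simplex by the factor $-n$ about its centroid.

**Corollary 4.** *Let $n\ge2$. Obtain $P_{j+1}$ by intersecting $P_j$ with a halfspace containing $K$ that removes the most volume. Then $\operatorname{vol}P_m\le\operatorname{vol}P$ for every polytope $P\supset K$ with $k$ facets, as soon as $m\ge C'k\log n$. Here $C'$ is an absolute constant.*

The submodular bound needs on the order of $kn\log n$ cuts to guarantee even twice the volume of $P$.

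## 7 Evaluation on Hard Instances

We evaluate the rule analytically on three families. They show that log-concavity cannot simply be dropped, and that both terms in Theorem 1(b) are needed.

### 7.1 Without Log-Concavity

The following is a standard set cover example. With probability $1/2$ nothing fails. Otherwise, draw a uniform point in the unit square, and let each location fail on a given subset of the square. Two locations correspond to the upper and lower halves. The others correspond to disjoint vertical strips of areas $2\cdot3^{-j}$, $j\ge1$. The two halves detect every failure, so $k=2$ and $D=\log2$. The greedy rule chooses strips forever and never matches them.

### 7.2 Narrow Passage

Let $G$ be standard normal, and choose $b$ with $P(|G|<b)=e^{-D}$. Let $S_0=\emptyset$, and let $S$ index $b+G$ and $b-G$. Each of these fails with probability below $1/2$. Add $\lceil D\rceil+1$ further Gaussian variables, independent of $G$ and of each other, that fail with probability $2/3$. The greedy rule takes these first. Thus $\xi_m=3^{-m}>\xi^*$ for all $m<D/\log3$.

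### 7.3 Risks on Many Scales

The third family has about $\frac12\log_2\min(D,k)$ failure modes of geometrically decreasing severity. While one mode dominates, locations sensitive only to that mode and the more severe ones look slightly better than the competing locations, which are sensitive to all modes. The rule spends more than $k/8$ steps on each mode but the last. Appendix A.4 gives the construction and the proof.

## 8 Conclusion

For paths with safety probability at least $1/e$, the adaptive discretization of [Zimmer et al., 2020] matches every other discretization with at most 50 times as many points. For smaller safety probabilities, we determined the exact order of the worst-case overhead. These results compare designs. A numerical bound on $\xi_m-\xi_\infty$ still requires information about the kernel and the path.

Two questions remain open. The first is the best constant in Theorem 1(a). The second is whether the factor $\log(2+D)$ is needed for a GP with $S_0=\emptyset$, since our Gaussian example for that factor uses a nonempty initial set.

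## A Appendix: Proofs

Inequalities between vectors are meant coordinatewise.

### A.1 Two auxiliary lemmas

**Lemma 2.** *Let $f$ be a positive, integrable, log-concave function on $\mathbb R$. Put $a=\int_0^\infty f$ and $s=f(0)$. Then:*

1. *$\int_q^\infty f\le a\,e^{-qs/a}$ for all $q\in\mathbb R$.*
2. *$f(x)\le s\,\big(1+a/\int_{-\infty}^0f\big)$ for all $x\ge0$.*
3. *$\int_0^\infty\min(f,\gamma s)\le a\,\gamma\log(e/\gamma)$ for $0<\gamma<1$.*

*Proof.* The concave function $q\mapsto\log\int_q^\infty f$ lies below its tangent at $0$, which gives part 1. The function $x\mapsto\int_{-\infty}^xf$ is log-concave, so $f(x)/\int_{-\infty}^xf$ is nonincreasing. This gives part 2. For part 3, bound the integral by $\gamma sq+\int_q^\infty f$ with $q=(a/s)\log(1/\gamma)$, and apply part 1. ∎

**Lemma 3.** *Let $\nu$ be a law on $\mathbb R^k$ with a positive log-concave density. If $\nu(x_i>0)\le p\le1/640$ for all $i$, then $\nu(x<0)\ge e^{-2000kp}$.*

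*Proof.* We construct a law $\nu'$ with a positive log-concave density such that

$$\nu'\le e^{960kp}\,\nu,\qquad \nu'(x_i>0)\le p/2\quad\text{for all }i. \tag{3}$$

Iterating (3) $n$ times gives $1-kp2^{-n}\le e^{1920kp}\,\nu(x<0)$, and the lemma follows as $n\to\infty$.

Rescale the coordinates by positive factors so that $\nu(x_i>-1)=2p$. Log-concavity of the tail gives $\nu(x_i>q)\le p2^{-q}$ for $q\ge0$. With $v(x)=\max(x+1,0)^2$, we get

$$\mathbb E_\nu v(x_i)\le2p+\int_0^\infty2(1+q)\,p2^{-q}\,dq\le10p .$$

For $\theta\in[48,\infty)^k$, let $|\theta|=\sum_i\theta_i$ and $Z(\theta)=\mathbb E_\nu\exp(-\sum_i\theta_iv(x_i))$. Jensen's inequality gives $Z(\theta)\ge e^{-10p|\theta|}$. Hence $\log Z(\theta)+20p|\theta|$ is at least $10p|\theta|$. At $(48,\dots,48)$ it is at most $960kp$. It therefore has a minimizer $\theta$ with $10p|\theta|\le960kp$.

Let $\nu'$ have density $\exp(-\sum_i\theta_iv(x_i))/Z(\theta)$ with respect to $\nu$. It is log-concave and satisfies the first part of (3). The partial derivatives at the minimizer are nonnegative, so $\mathbb E_{\nu'}v(x_i)\le20p$. By Markov's inequality,

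$$\nu'(x_i>-3/4)\le320p\le1/2,\qquad \nu'(x_i>-1/4)\le36p .$$

The density $f$ of $x_i$ under $\nu'$ is $e^{-48v}$ times a log-concave function. Let $\beta$ be the right derivative of $\log f$ at $-1/2$. For $x\le-1/2$, concavity gives $f(x-1/4)\le e^{-\beta/4}f(x)$. Integrating yields $1/2\le e^{-\beta/4}$, so $\beta<3$.

For $x\ge-1/4$, the right derivative of $\log f$ is therefore at most $\beta-96(x+1/2)\le-21$. Thus $f(x+1/4)\le e^{-21/4}f(x)$ on this range, and $\nu'(x_i>0)\le36p\,e^{-21/4}<p/2$. ∎

### A.2 Proof of Lemma 1

For a unit vector $u$, put $r(u)=\big(2\int_0^\infty\rho\,g(\rho u)\,d\rho\big)^{1/2}$. Ball's theorem states that

$$K=\{\rho u:\ \|u\|=1,\ 0\le\rho\le r(u)\}$$

is convex. See [Ball, 1988], and [Brazitikos et al., 2014, Section 2.5] for the version without a symmetry assumption. The origin is interior to $K$. By polar coordinates, the areas of $K$ in the four quadrants are exactly the numbers $Q_{\pm\pm}$.

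Rescale the two axes so that $(1,0)$ and $(0,-1)$ lie on the boundary of $K$. All areas change by the same factor, and we keep the names $Q_{\pm\pm}$ for the new areas. Let $(0,\kappa)$ be the boundary point on the positive $y$-axis. Then

$$\kappa^2=\frac{\mathbb E\max(Y,0)}{\mathbb E\max(-Y,0)},$$

where $Y$ has density $g(0,\cdot)/f(0)$.

By hypothesis, $P(Y>0)\le1/7$. Lemma 2(1) gives an $\ell>0$ such that $P(Y>q)\le e^{-q/\ell}/7$ for all real $q$. Consequently,

$$\mathbb E\max(Y,0)\le\frac\ell7,\qquad \mathbb E\max(-Y,0)\ge\int_{-\ell\log7}^0\Big(1-\frac{e^{-q/\ell}}7\Big)dq=\ell\Big(\log7-\frac67\Big).$$

So $\kappa^2\le1/(7\log7-6)<0.1313$ and $\kappa<0.363$.

Convexity gives $Q_{+-}\ge1/2$, and hence $Q_{-+}\ge0.495$. Take a supporting halfplane $y\le\kappa+\sigma x$ of $K$ at $(0,\kappa)$. Its boundary is not vertical, because the origin is interior. If $\sigma>0$, then $Q_{-+}\le\kappa^2/(2\sigma)$. In every case, therefore, $\sigma\le\kappa^2/0.99<0.134$.

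Let $(x,y)\in K$ with $x,y>0$. The segment from this point to $(0,-1)$ meets the $x$-axis at $x/(1+y)$, so $x\le1+y$. Thus the positive quadrant of $K$ lies in the triangle

$$\{x\ge0,\quad x-1\le y\le0.363+0.134x\}.$$

This triangle has area $1.363^2/(2\cdot0.866)<1.073$, of which $1/2$ lies below the $x$-axis. Hence $Q_{++}<0.573<1.2\,Q_{-+}$.

The ratio $Q_{++}/Q_{-+}$ is unaffected by the rescaling. Applying Lemma 2(2) to the log-concave function $f_+$ gives $f_+(x)\le(1+Q_{++}/Q_{-+})f_+(0)\le2.2f_+(0)$ for $x\ge0$. ∎

### A.3 Proof of Theorem 1

Suppose that (2) fails at some $m$. We bound $m$ from above.

**Step 1: Reductions and notation.** Conditioning on $B_0$ preserves Assumption 1, condition (1) and the failure of (2). We may thus assume that $S_0=\emptyset$ and $\xi_0=1$. Let $X_1,\dots,X_k$ be the variables $-z_t$ for $t\in S$, and let $Y_j=-z_{t_j}$ for $j\le m$. Then $\xi^*=P(X<0)$ and $B_j=\{Y_1<0,\dots,Y_j<0\}$. Define

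$$a_{ij}=P(X_i\ge0,\,B_j),\qquad \bar a_j=\max_ia_{ij},\qquad \Delta_j=\xi_j-\xi^* .$$

The only consequence of (1) that we use is

$$\xi_j-\xi_{j+1}\ge\bar a_j-\delta\xi_j\qquad(j<m). \tag{4}$$

Increase $\delta$ slightly, so that (4) is strict and (2) still fails. Replace $(X,Y)$ by $(X,Y)+\tau\mathbf 1+\tau^2G$, where $G$ is an independent standard Gaussian vector. As $\tau\downarrow0$, the indicator that a given coordinate is nonnegative converges almost surely to its original value. So for small $\tau$, (4) holds, (2) fails, and

$$D_0:=\log(1/\xi^*)<D+0.05 .$$

From now on, $(X,Y)$ has a positive log-concave density, and all quantities refer to this vector.

Let $f_{ij}$ be the density of the measure $P(X_i\in\cdot\,,\,B_j)$, and put $s_{ij}=f_{ij}(0)$. Each $f_{ij}$ is positive and log-concave, and $a_{ij}=\int_0^\infty f_{ij}$. The quantities $f_{ij}$, $s_{ij}$, $a_{ij}$ and $\bar a_j$ are nonincreasing in $j$.

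The failure of (2) and a union bound give

$$10^4k\delta\,\xi_j<\Delta_j\le k\bar a_j\qquad(j\le m). \tag{5}$$

Inserting (5) into (4), we obtain

$$\Delta_j-\Delta_{j+1}\ge0.9999\,\bar a_j\qquad(j<m). \tag{6}$$

**Step 2: Getting within a factor 3.** Let $j_0$ be the first index $j\le m$ with $\xi_j<3\xi^*$, or $j_0=m$ if there is none. If $D\le1$, then $j_0=0$, since $e^{1.05}<3$.

In general, put $D_j=\log(\xi_j/\xi^*)>0$ and $p_j=\bar a_j/\xi_j$. By (6), $D_{j+1}\le D_j-p_j/2$. There are two cases.

- If $p_j>1/640$, then $D_{j+1}\le D_j-1/1280$.
- If $p_j\le1/640$, apply Lemma 3 to the law of $X$ given $B_j$. It yields $\xi^*\ge\xi_je^{-2000kp_j}$, so $D_{j+1}\le(1-1/(4000k))D_j$.

Since $D_j>1$ for $j<j_0$, counting the steps of each kind gives

$$j_0\le1280D_0+4000k\log(2+D_0)+1 .$$

Both parts of the theorem follow once we show that $m<j_0+50k$. Assume the contrary.

**Step 3: Making the gap small.** By (5) and (6), $\Delta_{j+1}\le(1-0.9999/k)\Delta_j$. Hence $\Delta_{j_0+6k}\le2e^{-5.9994}\xi^*$.

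Put $j_1=j_0+7k$. Each of the $k$ steps from $j_0+6k$ to $j_1$ lowers $\Delta_j$ by at least $0.9999\,\bar a_{j_1}$, and $\Delta_{j_1}>0$. Since $2e^{-5.9994}/0.9999<1/200$,

$$\Delta_j\le k\bar a_j\le\xi^*/200\qquad(j_1\le j\le m). \tag{7}$$

Below we consider only times $j_1\le j\le m$. Call $i$ *live* at time $j$ if $a_{ij}\ge200\,\delta\xi^*$. An index that is live at some time is live at all earlier times. By (5),

$$\sum_{i\text{ not live}}a_{ij}\le0.02\,\Delta_j. \tag{8}$$

**Step 4: Bounding the gap through the densities $s_{ij}$.** The function $\Phi(q)=P(X<q)$ is positive, log-concave and strictly increasing in each coordinate. A supergradient $w$ of $\log\Phi$ at $0$ therefore has positive coordinates and satisfies

$$\Phi(q)\le\xi^*e^{\langle w,q\rangle}\qquad\text{for all }q\in\mathbb R^k .$$

Define

$$\phi_i=\frac{\xi^*w_i}{1.01},\qquad \psi_{ij}=\frac{\phi_i}{s_{ij}},\qquad h(\psi)=\max\big(\psi\log(e/\psi),\,0\big).$$

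The numbers $\phi_i$ do not depend on time, so $\psi_{ij}$ is nondecreasing in $j$. We claim that

$$\Delta_j\le1.05\sum_{i\text{ live at }j}a_{ij}\,h(\psi_{ij}). \tag{9}$$

Fix $j$. Set $q_i=-(a_{ij}/s_{ij})\log\min(\psi_{ij},e)$ if $i$ is live, and $q_i=0$ otherwise. Let $H_i=\int_{q_i}^\infty f_{ij}$. For live $i$, Lemma 2(1) gives $H_i\le a_{ij}\min(\psi_{ij},e)$. Therefore

$$\phi_iq_i+H_i\le a_{ij}\big[\min(\psi_{ij},e)-\psi_{ij}\log\min(\psi_{ij},e)\big]\le a_{ij}h(\psi_{ij}). \tag{10}$$

For the other indices, $\phi_iq_i+H_i=a_{ij}$.

Put $x=\Delta_j/\xi^*$ and $y=\sum_iH_i/\xi^*$. By (7), $x\le0.005$ and $y\le e/200<0.014$. A union bound gives $\xi_j\le\Phi(q)+\sum_iH_i$, so $1+x-y\le e^{\langle w,q\rangle}$. Hence

$$\langle w,q\rangle\ge\log(1+x)+\log(1-y)\ge0.99x-1.01y .$$

Multiplying by $\xi^*$ and using (8) and (10), we find

$$0.99\,\Delta_j\le1.01\sum_i(\phi_iq_i+H_i)\le1.01\sum_{i\text{ live}}a_{ij}h(\psi_{ij})+0.0202\,\Delta_j .$$

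This proves (9).

**Step 5: $a_{ij}$ cannot fall much unless $s_{ij}$ falls.** Let $j\le j'$, and let $i$ be live at time $j'$. We claim that

$$s_{ij'}\ge\tfrac67\,s_{ij}\quad\Longrightarrow\quad a_{ij'}\ge0.32\,a_{ij}. \tag{11}$$

For $j\le l<j'$, let $g$ be the density of $P((X_i,Y_{l+1})\in\cdot\,,\,B_l)$. It is positive and log-concave. In the notation of Lemma 1, $f=f_{il}$ and $f_+=f_{il}-f_{i,l+1}$.

We check the two hypotheses of that lemma. First, (4) gives $Q_{++}+Q_{-+}\ge Q_{++}+Q_{+-}-\delta\xi_l$. Moreover, $Q_{+-}=a_{i,l+1}\ge200\delta\xi^*\ge100\delta\xi_l$, by liveness and (7). So $Q_{-+}\ge0.99Q_{+-}$. Second, $s_{i,l+1}\ge s_{ij'}\ge\frac67s_{ij}\ge\frac67s_{il}$, so $f_+(0)\le f(0)/7$.

Lemma 1 now gives $f_{il}(x)-f_{i,l+1}(x)\le2.2\,(s_{il}-s_{i,l+1})$ for $x\ge0$. Summing over $l$,

$$f_{ij}(x)-f_{ij'}(x)\le2.2\,(s_{ij}-s_{ij'})\le\gamma s_{ij},\qquad\gamma=2.2/7 .$$

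The left side is also at most $f_{ij}(x)$. By Lemma 2(3), $a_{ij}-a_{ij'}\le\gamma\log(e/\gamma)\,a_{ij}\le0.68\,a_{ij}$. This proves (11).

**Step 6: Counting the steps.** Put $u_j=1/\bar a_j$ for $j\ge j_1$, and $u_{j_1-1}=0$. This sequence is nondecreasing. By (6), summation by parts and $\Delta_m>0$,

$$0.9999\,(m-j_1)\le\sum_{j=j_1}^{m-1}(\Delta_j-\Delta_{j+1})u_j\le\sum_{j=j_1}^{m-1}\Delta_j(u_j-u_{j-1}).$$

By (9), the right side is at most $1.05\sum_i\Gamma_i$, where

$$\Gamma_i=\sum_{\substack{j_1\le j<m\\ i\text{ live at }j}}h(\psi_{ij})\,a_{ij}\,(u_j-u_{j-1}).$$

Fix $i$. Since $h$ vanishes on $[e,\infty)$, only times with $\psi_{ij}\le e$ contribute. Partition $(0,e]$ into the intervals $I_l=(b_{l+1},b_l]$, where $b_l=e\,(6/7)^l$ for $l\ge0$.

The times in this sum with $\psi_{ij}\in I_l$ form a block $j_-,\dots,j_+$, possibly empty. For a nonempty block, (11) gives $a_{ij_+}\ge0.32\,a_{ij_-}$. For $j$ in the block and $0<u\le u_j$, we have $a_{ij}\le\min(a_{ij_-},1/u)$. Also $u_{j_+}\le1/a_{ij_+}$. Hence

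$$\sum_{j=j_-}^{j_+}a_{ij}(u_j-u_{j-1})\le\int_0^{1/a_{ij_+}}\min(a_{ij_-},1/u)\,du=1+\log\frac{a_{ij_-}}{a_{ij_+}}\le2.14 .$$

The function $h$ increases on $(0,1]$ and decreases on $[1,e]$, with $h(1)=1$. On every $I_l$ other than the one containing $1$, its supremum is its value at an endpoint, and no endpoint is used twice. Therefore

$$\sum_l\sup_{I_l}h\le1+\sum_lh(b_l)=1+e\log\tfrac76\sum_ll\,(6/7)^l=1+42\,e\log\tfrac76<18.6 .$$

It follows that $\Gamma_i\le2.14\cdot18.6$ for every $i$, and so

$$m-j_1\le\frac{1.05\cdot2.14\cdot18.6}{0.9999}\,k<42k .$$

Thus $m<j_0+49k$, contradicting the assumption made at the end of Step 2. ∎

### A.4 Proof of Theorem 2

Take $k$ independent Gaussian variables, each positive with probability $e^{-D/k}$, with $S=T$ and $S_0=\emptyset$. This instance needs $k$ steps. The instance of Section 7.2 needs at least $D/\log3$ steps.

Put $d=\min(D,k)$, and note that $k\log(2+D)\le k\log(2+d)+D$. Taking the hardest of three instances, it suffices to construct one that needs $\Omega(k\log d)$ steps whenever $d$ exceeds an absolute constant. We first construct a log-concave instance and then make it Gaussian.

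**Construction.** Let $L=\lfloor\frac12\log_2d\rfloor$. For $n=1,\dots,L$, put

$$\rho_n=2^{-n}d/k,\qquad\lambda_n=2-n/L,\qquad\ell_n(w)=\lambda_n\sum_{l\le n}\rho_lw_l .$$

Here $w$ ranges over the simplex $\{w\in\mathbb R^L: w\ge0,\ \sum_lw_l=1\}$. We have $0\le\ell_n\le1$ and $k\rho_n\ge\sqrt d$.

Let $W$ have density proportional to $\exp(k\sum_l\rho_lw_l)$ on the simplex. For each $n$, create $kL$ variables of *type $n$*, of the form $z=\zeta-\ell_n(W)$. Each has its own independent standard exponential variable $\zeta$. Given $W$, the variables are independent, and one of type $n$ is positive with probability $e^{-\ell_n(W)}$.

For a set $A$ of selected variables, let $\Lambda_l$ be the sum of $\lambda_n$ over its members of types $n\ge l$, and put $b_l=\rho_l(\Lambda_l-k)$. Given that all variables in $A$ are positive, $W$ has density proportional to $e^{-\langle b,w\rangle}$. If $Z(A)$ denotes the uniform average of $e^{-\langle b,w\rangle}$ over the simplex, then $\xi(A)=Z(A)/Z(\emptyset)$.

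Let $S$ consist of $k$ variables of type $L$. Then $b=0$ and $Z(S)=1$, so $\xi(S)\ge e^{-k\rho_1}=e^{-d/2}$.

**The greedy rule is slow.** Let $n<L$. Suppose that $A$ contains no variable of type above $n$, and at most $k/8$ of type $n$. We show that an unselected variable of type $n$ is strictly more likely to fail than one of any type $n'>n$. Expectations in this argument are conditional on the positivity of all variables in $A$.

We have $b_n\le-\frac34k\rho_n$, whereas $b_l=-k\rho_l\ge-\frac12k\rho_n$ for $l>n$. So $b_l-b_n\ge\sqrt d/4$. Given all coordinates other than $W_l$ and $W_n$, the variable $W_l$ is exponential with rate $b_l-b_n$, conditioned to an interval starting at $0$. Hence $U=\sum_{l>n}W_l$ satisfies $\mathbb EU\le4L/\sqrt d$.

Write $\ell_{n'}(W)=\ell_n(W)-\alpha+\beta$, where

$$\alpha=(\lambda_n-\lambda_{n'})\sum_{l\le n}\rho_lW_l\ge\frac{\rho_n(1-U)}L,\qquad 0\le\beta=\lambda_{n'}\sum_{n<l\le n'}\rho_lW_l\le\rho_nU .$$

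Then $e^{-\ell_{n'}}-e^{-\ell_n}\ge e^{-\ell_n}(\alpha-\beta)\ge\alpha/e-\beta$. Since $L^2/\sqrt d\to0$, for large $d$ we get

$$\mathbb E\big[e^{-\ell_{n'}(W)}-e^{-\ell_n(W)}\big]\ge\rho_n\Big(\frac{1-\mathbb EU}{eL}-\mathbb EU\Big)>0,$$

as claimed.

Consequently, the greedy rule selects more than $k/8$ variables of each type $n<L$ before it selects any of type $L$. After $m=\lfloor(L-1)k/8\rfloor$ steps, it has selected none of type $L$.

At that time, $b_L\le-\sqrt d$ and $b_l\le2m\rho_1\le dL$ for all $l$. The region $w_L\ge1-1/(dL)$ is a fraction $(dL)^{-(L-1)}$ of the simplex, and on it $\langle b,w\rangle\le1-\sqrt d/2$. For large $d$, therefore,

$$Z(S_m)\ge(dL)^{-L}e^{\sqrt d/2-1}>1=Z(S).$$

So $\xi(S_m)>\xi(S)$ with $m=\Omega(k\log d)$.

**A Gaussian version.** Let $V$ consist of $W_1,\dots,W_{L-1}$ and all the variables $\zeta$. Each $z$ is an affine function of $V$. For some vector $\mu$, the density of $V$ is proportional to $e^{\langle\mu,v\rangle}$ on the polyhedron where $W_1,\dots,W_L$ and all $\zeta$ are positive.

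Now draw $V$ from $\mathcal N(\sigma^2\mu,\sigma^2I)$ instead. Add the affine functions defining this polyhedron to the process, and let $S_0$ index them. The result is a GP on a finite set. Given $B_0$, the density of $V$ is proportional to $e^{\langle\mu,v\rangle-\|v\|^2/(2\sigma^2)}$ on the polyhedron. As $\sigma\to\infty$, this law converges in total variation to the previous one.

The argument above used finitely many strict inequalities between probabilities, and they persist for large $\sigma$. Points of $S_0$ and points already selected have conditional failure probability zero, so they are not chosen. Finally, $\log(\xi_0/\xi^*)\le d/2+o(1)$, which is at most $D$ for large $\sigma$. ∎

### A.5 Proofs of the corollaries

*Corollary 1.* For every nonempty $S$ with $|S|\le k$, we have $D\le\log(1/\xi_\infty)\le1$. Theorem 1(a) gives $\xi_{50k}\le\xi(S_0\cup S)\le\xi(S)$. The same bound is trivial for $S=\emptyset$. Take the infimum over $S$. ∎

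*Corollary 2.* Let $|S|\le k$. At termination, a union bound over $S$ gives $\xi_N\le\xi(S)+k\epsilon$. If $N\le50k$, this yields $\xi_N+\epsilon N\le\xi(S)+51\epsilon k$. If $N>50k$, each step after the first $50k$ has lowered $\xi_j$ by at least $\epsilon$, so

$$\xi_N+\epsilon(N-50k)\le\xi_{50k}\le\xi(S).$$

In both cases, subtract $\xi_\infty$ and take the infimum over $S$ and $k$. ∎

*Corollary 3.* Restrict the index set to the finite set $S_{50k}\cup S$. Let $U$ be uniform on $[-R,R]$ and independent of $z$. The process $U-z_t$ satisfies Assumption 1. Log-concave variables are integrable, so as $R\to\infty$ the safety probability of this process on a nonempty set $A$ is

$$P\Big(U>\max_{t\in A}z_t\Big)=\frac{R-F(A)+o(1)}{2R}.$$

Hence $t_1,\dots,t_{50k}$ is $\delta$-greedy for this process with $\delta=o(1/R)$, and $D\to0$. By Theorem 1(a),

$$\big(1-o(1/R)\big)\big(R-F(S_{50k})+o(1)\big)\le R-F(S_0\cup S)+o(1).$$

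Letting $R\to\infty$ gives the claim. ∎

*Corollary 4.* Let $V$ be uniform on $P_0$. Let $T$ be the set of nonconstant affine functions that are nonnegative on $K$, and put $z_t=t(V)$ and $S_0=\emptyset$. The cuts form a greedy sequence with $\xi_j=\operatorname{vol}P_j/\operatorname{vol}P_0$.

Let $S$ describe the facets of $P$. Then $\xi^*=\operatorname{vol}(P\cap P_0)/\operatorname{vol}P_0\ge n^{-n}$, so $D\le n\log n$. Since $k>n$, we have $k\log(2+D)+D=O(k\log n)$, and Theorem 1(b) applies. ∎
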